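\documentclass[aps,pre,onecolumn,10pt]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\z}{{\bf z}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Minimal dimensions in quantum reservoir computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum reservoir on a Hilbert space of dimension $d$ is, in Bloch coordinates, a state-affine system (SAS) with $d^2-1$ variables. This paper addresses the converse question: how large must $d$ be in order to reproduce a prescribed SAS with $N$ variables? Counting coordinates suggests that $d\approx\sqrt N$ is enough. It is shown that the answer is instead essentially linear in $N$. More explicitly, the dimension needed for the worst SAS with contraction rate $r$ is $\sqrt N+rN$, up to universal constants. Moreover, the obstruction is generic and is already present with binary inputs. A SAS that switches between two random orthogonal matrices, damped at a rate $r>2^{-1/4}$, can be realized with $N+1$ levels, but with high probability it cannot be realized with fewer than $cN/\sqrt{\log N}$. This holds for all quantum channels, all input encodings, and all polynomial readouts of a fixed degree, with no bound on their weights. Below that dimension, accurate approximation requires a number of measurements whose exponent is proportional to the memory time. Linear reservoirs, in contrast, can always be compressed to dimension $O(\sqrt N)$ at a fixed contraction rate.
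\end{abstract}

\maketitle

\section{Introduction}

Quantum reservoir computing (QRC) processes a classical time series by feeding it into an open quantum system and training a readout on the expectation values of its observables. Since the first proposal \cite{fujii}, a main motivation has been the size of the operator space: $n$ qubits have $4^n-1$ independent observables, which are regarded as the hidden nodes of a recurrent network. It is now known that families of quantum reservoirs with polynomial readouts are universal \cite{chen19,chen20}, and also that noise and concentration effects can severely limit particular architectures (see \cite{ceiling} and the review \cite{review}). These results do not say what a Hilbert space of a given dimension is worth when the dynamics can be engineered without any restriction.

The work of Mart\'inez-Pe\~na and Ortega \cite{MO,MO2} provides the language in which this question can be made precise. They observed that a QRC system of dimension $d$ is isomorphic to a {\it state-affine system} (SAS) \cite{sontag,GO} with $d^2-1$ variables. They used this representation to characterize the {\it echo state property} (ESP) and the {\it fading memory property} (FMP), and to identify channels that only produce trivial filters. The correspondence goes in one direction, since complete positivity restricts the SAS that can arise. If $n$ qubits are to replace a network with $4^n$ nodes, one needs the opposite direction: the input/output map of a SAS with $N$ variables should be obtainable in dimension close to $\sqrt N$.

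The closest earlier result is due to Wolf and P\'erez-Garc\'ia \cite{WPG}, who considered the iteration of one channel, without inputs. They proved that a bounded sequence whose minimal linear model has $N$ variables requires $d\geq\sqrt N$ and can be produced with $d=N+2$, and they left the gap open. Lower bounds for quantum models of stochastic processes have also been obtained by counting dimensions or eigenvalues \cite{riechers,zonnios}; in that different problem a finite-dimensional model may fail to exist \cite{fanizza}. The reverse task, simulating quantum automata by classical ones, is studied in \cite{chenwu}. Counting cannot settle our question, because a channel has about $d^4$ parameters, which is as many as a matrix of size $d^2$.

This paper determines the dimension that is needed. The main results are the following.
\begin{itemize}
\item Theorem \ref{th:worst}: the smallest dimension that suffices for all SAS with $N$ variables and contraction rate $r$ is of order $\sqrt N+rN$, uniformly in $N$ and $r$.
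\item Theorem \ref{th:generic}: suppose that the state matrix takes the values $rO_1,\dots,O_m r$ at $m\geq2$ inputs, where the $O_a$ are random orthogonal matrices and $r>m^{-1/4}$. Then, with high probability, every realization has $d\geq cN/\sqrt{\log N}$, even with polynomial readouts of a fixed degree.
\item Corollary \ref{cor:shots}: smaller reservoirs can approximate such a system to high accuracy only at a measurement cost that is exponential in its memory time.
\end{itemize}
In this sense, $n$ qubits are worth about $2^n$ freely connected nodes, and not $4^n$.

Several of the tools come from other areas. The upper bounds extend the construction in \cite{WPG} using the off-diagonal technique for completely bounded maps \cite{paulsen}. The lower bound in Theorem \ref{th:worst} uses a monotone metric \cite{petz} and a matrix concentration inequality from \cite{BBvH}. Theorem \ref{th:generic} rests on replacing channels by random maps that carry only $O(d^2)$ bits of information per time step, an idea inspired by stochastic unravelings \cite{gisin}. We combine it with a variant of Pisier's separation estimate for quantum expanders \cite{pisier} and with the argument behind the Johnson bound in coding theory \cite{johnson}.

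The paper is organized as follows. Section \ref{sec:definitions} contains the definitions and the random matrix results that are quoted. The realization theorems are proved in Section \ref{sec:results}. Section \ref{sec:discussion} discusses the systems that do admit a compression and the effect of a finite number of measurements. Section \ref{sec:conclusions} concludes.

\section{Definitions}\label{sec:definitions}

\subsection{Quantum definitions}

We write $\bb M_{d_1\times d_2}$ for the complex $d_1\times d_2$ matrices and $\bb M_d=\bb M_{d\times d}$. The symbols $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|$ denote the trace, Hilbert--Schmidt, and operator norms, and $|\cdot|$ is the Euclidean norm. For a linear map $T$ between matrix spaces, the norm $\|T\|$ and the adjoint $T^*$ refer to the Hilbert--Schmidt inner product.

A {\it state} is a matrix $\rho\geq0$ with $\tr\rho=1$. A {\it quantum channel} on $\bb M_d$ is a map $T(X)=\sum_\alpha K_\alpha XK_\alpha^\dagger$ with $\sum_\alpha K_\alpha^\dagger K_\alpha=I$. By diagonalizing the Choi matrix, the Kraus operators can be chosen so that
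\begin{equation}\label{eq:kraus}
\tr(K_\alpha^\dagger K_{\alpha'})=0\quad(\alpha\neq\alpha'),\qquad \sum_\alpha\|K_\alpha\|_2^2=d.
\end{equation}

\subsection{RC definitions}

Inputs take values in a compact subset $D$ of a Euclidean space. A {\it history} is a left-infinite sequence $\z=(\dots,z_{-1},z_0)$ in $D$. If $w=(w_1,\dots,w_k)$ is a finite word of inputs, then $\z w$ is the history obtained by appending $w$ to $\z$. For any family $F_z$ of matrices or maps we put $F_w=F_{w_k}\cdots F_{w_1}$.

\medskip\noindent{\it Quantum reservoirs.} A QRC system of dimension $d$ is a continuous family $(T_z)_{z\in D}$ of channels on $\bb M_d$, with state equation $\rho_t=T_{z_t}(\rho_{t-1})$. It has the ESP if every history admits exactly one solution made of states. We denote by $\rho(\z)$ the value of that solution at time zero, so that
\begin{equation}\label{eq:concat}
\rho(\z w)=T_w(\rho(\z)).
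\end{equation}
It has the FMP if $\z\mapsto\rho(\z)$ is continuous for the product topology. All QRC systems in this paper are required to have both properties. The ones that we construct are uniformly strictly contractive in the trace norm, which is sufficient by \cite[Proposition 1]{MO}.

A {\it readout of degree $g$} is a function $h(\rho)=\tr(A\rho^{\otimes g})$ with $A$ Hermitian. Since $\tr\rho=1$, this covers every real polynomial of degree at most $g$ in the expectation values of all observables. No bound is imposed on $A$.

\medskip\noindent{\it State-affine systems.} A SAS $\Sigma=(p,q,u)$ with $N$ variables is given by continuous maps $p:D\to\bb R^{N\times N}$ and $q:D\to\bb R^N$, a vector $u\in\bb R^N$, and the equations
\begin{equation}\label{eq:sas}
x_t=p(z_t)x_{t-1}+q(z_t),\qquad y_t=u^\top x_t.
\end{equation}
We always assume that it is {\it stable}, that is, all the $p(z)$ are strict contractions for a common norm on $\bb R^N$. There is then a unique bounded solution for each history. Its value $x(\z)$ at time zero satisfies
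\begin{equation}\label{eq:diff}
x(\z w)-x(\z'w)=p_w\,\big(x(\z)-x(\z')\big).
\end{equation}
For $0<r<1$, we call $\Sigma$ {\it $r$-contractive} if $\|p(z)\|\leq r$ for all $z\in D$. The associated {\it memory time} is $\tau=1/\log(1/r)$.

\medskip\noindent{\it Realizations.} A QRC system with readout $h$ {\it realizes} $\Sigma$ if $h(\rho(\z))=u^\top x(\z)$ for all histories. Only the outputs are compared. We denote by $d_g(\Sigma)$ the smallest dimension of a realization with a readout of degree $g$, and we set
\[
d(N,r)=\sup\{d_1(\Sigma)\mid\Sigma\text{ is an $r$-contractive SAS on $D$ with $N$ variables}\}.
\]

\subsection{Random matrix tools}\label{sec:tools}

Let $\mu$ be the Haar probability measure on ${\rm O}(N)^m$. For two tuples $O,O'\in{\rm O}(N)^m$ we define a contraction of $\bb R^{N\times N}$ by
\[
\mathcal M_{O,O'}(X)=\frac1m\sum_{a=1}^mO_aXO_a'^{\top}.
\]
Its powers are $\mathcal M^k_{O,O'}(X)=\E_w\,O_wXO_w'^\top$, where $\E_w$ is the uniform average over the words in $\{1,\dots,m\}^k$. Put
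\[
\lambda_\ell=2(\ell+1)m^{-\ell/2}.
\]
Haagerup's inequality \cite{haagerup} says that the $\ell$-th power of the average of $m$ free Haar unitaries has norm at most $\lambda_\ell/2$. We use the following four known facts. In the first two, $m$ and $\ell$ are fixed and $N\to\infty$.

\begin{enumerate}[(R1)]
\item With probability tending to one, the restriction of $\mathcal M^\ell_{O,O}$ to the traceless matrices has norm at most $\lambda_\ell$. This follows from the strong asymptotic freeness of the matrices $O_a\otimes O_a$ on the complement of their fixed vector \cite[Theorem 2, Corollary 3, and Section 3.5]{BC}.

\item $\sup_O\,\mu\{O':\|\mathcal M^\ell_{O,O'}\|>\lambda_\ell\}\to0$. This is \cite[Theorem 1.5]{CGvH}, with $\varepsilon=1$, for the polynomial in $O'$ with matrix coefficients $m^{-\ell}O_w$. By Fell's absorption principle, the factors $O_w$ do not change the norm of the limiting operator.

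\item Let $F$ be a real $L$-Lipschitz function on a connected component of ${\rm O}(N)^m$, for the distance $(\sum_a\|O_a-O'_a\|_2^2)^{1/2}$. Then, for the normalized Haar measure on that component, $\bb P(F\geq\E F+t)\leq\exp(-(N-2)t^2/(24L^2))$ \cite[Theorem 5.17]{meckes}.

\item Let $H_i\in\bb M_n$ be Hermitian and let $\xi_i$ be independent standard real Gaussians. There is a universal constant $C$ such that
\[
\Big(\E\Big\|\sum_i\xi_iH_i\Big\|^2\Big)^{1/2}\leq C\Big\|\sum_iH_i^2\Big\|^{1/2}+C(\log 2n)^{3/2}\sup_{|c|=1}\Big\|\sum_ic_iH_i\Big\|_2 .
\]
The bound for the first moment is proved in \cite{BBvH}. The Gaussian Poincar\'e inequality extends it to the second moment.
\end{enumerate}

The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $N$.

\section{Results}\label{sec:results}

\subsection{Realization in the coherences}

Our constructions store the state of the SAS in an off-diagonal block of the density matrix. We say that a family $\Phi_z$ of linear maps on $\bb M_{d_1\times d_2}$ has {\it cost at most} $s>0$ if it is a finite sum
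\[
\Phi_z(X)=\sum_iL_i(z)XR_i(z)^\dagger,\qquad\sum_iL_i^\dagger L_i\leq s_1I,\quad\sum_iR_i^\dagger R_i\leq s_2I,\quad s_1s_2=s^2,
\]
with $L_i$ and $R_i$ continuous in $z$. After a rescaling we can take $s_1=s_2=s$, so the cost is subadditive.

Suppose that only $b$ fixed columns of $\Phi_z(X)$ can be nonzero, and that $\Phi_z$ has norm at most $r_l$ on the matrices supported on column $l$. Then
\begin{equation}\label{eq:cost}
\text{the cost of $\Phi_z$ is at most }\Big(b\sum_lr_l^2\Big)^{1/2}.
\end{equation}
Indeed, write $\Phi_z(X)=\sum_{j,l}\Phi_{jl}Xe_le_j^\dagger$, where $\Phi_{jl}\in\bb M_{d_1}$ carries column $l$ to column $j$ and $j$ takes $b$ values. Then $\sum_j\Phi_{jl}^\dagger\Phi_{jl}\leq r_l^2I$, and the matrices $R_{jl}=e_je_l^\dagger$ satisfy $\sum R_{jl}^\dagger R_{jl}=bI$.

\begin{proposition}\label{prop:block}
Let $\Sigma=(p,q,u)$ be a SAS. Suppose that there are a family $\Phi_z$ on $\bb M_{d_1\times d_2}$ of cost at most $s<1$ and a surjective linear map $\pi:\bb M_{d_1\times d_2}\to\bb C^N$ such that $\pi\Phi_z=p(z)\pi$ for all $z\in D$. Then $d_1(\Sigma)\leq d_1+d_2$.
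\end{proposition}

\begin{proof}
Put $d=d_1+d_2$ and take $s_1=s_2=s$. Let $\mathcal E_z$ be the channel on $\bb M_d$ with Kraus operators
\[
s^{-1/2}(L_i\oplus R_i),\qquad\Big(I-s^{-1}\sum_iL_i^\dagger L_i\Big)^{1/2}\oplus0,\qquad0\oplus\Big(I-s^{-1}\sum_iR_i^\dagger R_i\Big)^{1/2}.
\]
It acts on the upper right block as $\Phi_z/s$. Let $\iota$ be a linear right inverse of $\pi$. For a small enough $\eta>0$, all the matrices
\[
\sigma_z=\frac Id+\eta\begin{pmatrix}0&\iota q(z)\\(\iota q(z))^\dagger&0\end{pmatrix}
\]
are states. The channels $T_z(\rho)=s\,\mathcal E_z(\rho)+(1-s)\tr(\rho)\sigma_z$ contract trace distances by the factor $s$. The upper right block $X_t$ of $\rho_t$ satisfies $\pi X_t=p(z_t)\pi X_{t-1}+(1-s)\eta\,q(z_t)$. It is bounded, so $\pi X_t=(1-s)\eta\,x_t$. Hence $u^\top x_t$ is a real linear function of $\rho_t$.
\end{proof}

\begin{remark}\normalfont
Every stable SAS has a finite-dimensional realization, by the invariant polytope construction of positive realization theory \cite{benvenuti}. Approximating the unit ball of the contracting norm gives a polytope $P$, with vertices $v_j$ and with $0$ in its interior, and some $s<1$ such that $p(z)P\subset sP$ for all $z$. A triangulation of $P$ provides diagonal states $\beta(x)$, continuous in $x\in P$, with $\sum_j\beta(x)_{jj}v_j=x$. For small $\eta>0$, the channels
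\[
T_z(\rho)=s\sum_j\rho_{jj}\,\beta\big(p(z)v_j/s\big)+(1-s)\tr(\rho)\,\beta\big(\eta q(z)\big)
\]
satisfy $\sum_j(\rho_t)_{jj}v_j=(1-s)\eta x_t$. The whole question is therefore a quantitative one.
\end{remark}

\subsection{The optimal dimension in the worst case}

\begin{theorem}\label{th:worst}
Let $D$ be infinite. There is a universal constant $c>0$ such that, for all $N\geq1$ and $0<r<1$,
\[
c\,(\sqrt N+rN)\leq d(N,r)\leq\min\{N+1,\ 2(\sqrt N+rN)+2\}.
\]
\end{theorem}

\begin{proof}
{\it Upper bound.} Let $b<1/r$ be a positive integer. Let $\pi$ read $N$ of the entries of a matrix with $\lceil N/b\rceil$ rows and $b$ columns, and put $\Phi_z=\pi^*p(z)\pi$. By \eqref{eq:cost} this family has cost at most $br<1$. Proposition \ref{prop:block} gives $d_1(\Sigma)\leq\lceil N/b\rceil+b$. The two bounds follow by taking $b=1$ and $b=\min\{\lceil\sqrt N\rceil,\lceil1/r\rceil-1\}$, since $\lceil1/r\rceil-1\geq1/(2r)$.

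\medskip\noindent{\it Lower bound. Step 1: the system.} Let $\mathcal G$ be the set of $N\times N$ matrices with entries $\pm N^{-1/2}$ and norm at most $6$. A standard Gaussian matrix has expected norm at most $2\sqrt N$. By Jensen's inequality, a uniformly random matrix with entries $\pm N^{-1/2}$ then has expected norm at most $\sqrt{2\pi}$. Hence $\mathcal G$ contains at least half of these matrices.

In this proof, $\E$ denotes the average over $G\in\mathcal G$ unless Gaussians are involved. The set $\mathcal G$ is invariant under sign changes of rows and columns, so $\E G=0$ and
\begin{equation}\label{eq:design}
\E\,GXG^\top=\E\,G^\top XG=\frac{\tr X}{N}\,I .
\end{equation}
Taking $X=vv^\top$ shows that no nonzero proper subspace of $\bb R^N$ is invariant under all the $G$, or under all the $G^\top$.

Choose distinct points $\zeta_G\in D$. Using bump functions with disjoint supports, we find a continuous $p$ with $\|p(z)\|\leq r$ and $p(\zeta_G)=(r/6)G$. Let $q(z)=u=e_1$. Consider a realization of this SAS in dimension $d$ with a linear readout. We may assume that $d\leq N$. From now on only the inputs $\zeta_G$ are used, and we write $T_G=T_{\zeta_G}$.

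Let $\sigma$ be a fixed state of the channel $\E\,T_G$. Since $T_G(\sigma)\leq|\mathcal G|\,\sigma$, every $T_G$ preserves the compact set of states supported on the range of $\sigma$. By compactness, each history has a solution in that set, and by the ESP it is the only solution. Restricting to the range of $\sigma$, which does not increase $d$, we may assume that $\sigma>0$.

\medskip\noindent{\it Step 2: the SAS is a subquotient of the reservoir.} Let $\mathcal R$ be the real span of the differences $\rho(\z)-\rho(\z')$. It is invariant under each $T_G$ by \eqref{eq:concat}. We claim that
\[
\pi\big(\rho(\z)-\rho(\z')\big)=x(\z)-x(\z')
\]
defines a linear map $\pi:\mathcal R\to\bb R^N$. Suppose that a linear combination of differences of states vanishes, and let $v$ be the corresponding combination of differences of vectors. Applying $T_w$ and the readout gives $u^\top p_wv=0$ for every word $w$, by \eqref{eq:concat} and \eqref{eq:diff}. The vectors $p_w^\top u$ span $\bb R^N$ by Step 1, so $v=0$. This proves the claim.

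Clearly $\pi T_G=(r/6)G\pi$ on $\mathcal R$, so the range of $\pi$ is invariant under all the $G$. It is nonzero. Otherwise $x(\z)$ would be a constant $x$ with $x=(r/6)Gx+e_1$ for all $G$, which forces $x=e_1$ and $Ge_1=0$. Thus $\pi$ is onto, and
\begin{equation}\label{eq:rank}
N\leq d^2.
\end{equation}

\medskip\noindent{\it Step 3: a change of metric.} Put $J(Y)=\sigma^{1/4}Y\sigma^{1/4}$ and $\widetilde T_G=J^{-1}T_GJ$. These maps are completely positive, with $\widetilde T_G^*(\sigma^{1/2})=\sigma^{1/2}$ and $\E\,\widetilde T_G(\sigma^{1/2})=\sigma^{1/2}$. The positive map $\E\,\widetilde T_G\widetilde T_G^*$ therefore fixes a positive definite matrix, so its powers are bounded. It is also self-adjoint, so its norm is at most one. That is,
\begin{equation}\label{eq:row}
\E\,\|\widetilde T_G^*(Y)\|_2^2\leq\|Y\|_2^2\qquad\text{for all }Y.
\end{equation}

Let $Y_1,\dots,Y_N$ be an orthonormal basis of the orthogonal complement of $\ker(\pi J)$ in the real space $J^{-1}\mathcal R$. These matrices are Hermitian. Let $V$ be the invertible matrix with columns $\pi J(Y_i)$. By the polar decomposition, the basis can be chosen so that $V$ is positive definite. Step 2 shows that the matrix $C_G$ with entries $\tr(Y_i\widetilde T_G(Y_j))$ equals $(r/6)V^{-1}GV$. By \eqref{eq:design} and the Cauchy--Schwarz inequality,
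\begin{equation}\label{eq:lower}
\E\,\tr(G^\top C_G)=\frac r6\,\frac{\tr(V^{-1})\tr(V)}N\geq\frac{rN}6 .
\end{equation}

\medskip\noindent{\it Step 4: complete positivity.} We now bound the same quantity by a multiple of $d$. Let $W=\sum_iY_i^2$. We have $\tr W=N$. Also $W\leq dI$, because the squares of a complete Hermitian orthonormal basis of $\bb M_d$ add up to $dI$. Define
\[
\nu=N^{1/4}I+N^{-1/4}W,\qquad Z_i=\nu^{-1/2}Y_i\nu^{-1/2}.
\]
Using $\nu^{-1}\leq N^{-1/4}I$, $N^{-1/4}W\leq\nu$, and \eqref{eq:rank}, we get
\begin{equation}\label{eq:Z}
\sum_iZ_i^2\leq I,\qquad\Big\|\sum_ic_iZ_i\Big\|_2\leq N^{-1/4}|c|,\qquad\|\nu\|_2^2\leq2d\sqrt N+2N\leq4d\sqrt N.
\end{equation}

For a real $N\times N$ matrix $G$, let $H_G$ be the self-adjoint operator $B\mapsto\sum_{i,j}G_{ij}Z_iBZ_j$ on $\bb M_d$. Let $K_\alpha$ be Kraus operators of $\widetilde T_G$, and put $B_\alpha=\nu^{1/2}K_\alpha\nu^{1/2}$. Then
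\[
\tr(G^\top C_G)=\sum_\alpha\tr\big(B_\alpha^\dagger H_G(B_\alpha)\big)\leq\|H_G\|\sum_\alpha\|B_\alpha\|_2^2=\|H_G\|\,\tr\big(\widetilde T_G^*(\nu)\,\nu\big).
\]
The Cauchy--Schwarz inequality and \eqref{eq:row} give
\begin{equation}\label{eq:upper}
\E\,\tr(G^\top C_G)\leq\big(\E\|H_G\|^2\big)^{1/2}\,\|\nu\|_2^2 .
\end{equation}

The matrix of $H_G$ is $\sum_{i,j}G_{ij}Z_i\otimes Z_j^\top$, of size $d^2\leq N^2$. By \eqref{eq:Z}, the squares of the coefficients $Z_i\otimes Z_j^\top$ add up to at most $I$. Their Gram matrix is the tensor square of that of the $Z_i$, so its norm is at most $1/N$. For a standard Gaussian matrix $\xi$, (R4) therefore gives $\E\|H_\xi\|^2\leq C$.

Removing the restriction to $\mathcal G$ costs a factor $2$, and passing from signs to Gaussians costs a factor $\pi/2$ by Jensen's inequality. Hence $\E\|H_G\|^2\leq C/N$. Now \eqref{eq:lower}, \eqref{eq:Z}, and \eqref{eq:upper} yield $rN\leq Cd$. Together with \eqref{eq:rank}, this proves the theorem.
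\end{proof}

\begin{remark}\normalfont
The full $d^2$ scaling is thus available for all SAS only if $r=O(1/d)$, that is, when almost all the memory is erased at each step.
\end{remark}

\subsection{Generic systems with few input values}

The system in the previous proof takes an enormous number of different values $p(z)$. Reservoirs used in practice are built from a few randomly drawn matrices. That case is harder, because the channels may be tailored to those matrices and no average over them is available. Tailoring does help at short memory, as Proposition \ref{prop:compress} will show.

The proof compares two estimates. The first says that any given function of words is correlated with only an $e^{-cN^2}$ fraction of the typical tuples $O$. The second says that, over $k$ steps, $d$-dimensional reservoirs behave like a list of $e^{Ckd^2}$ functions. For $f:\{1,\dots,m\}^k\to\bb C$ we write $\|f\|_{L^2}^2=\E_w|f(w)|^2$.

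\begin{lemma}\label{lem:list}
Let $m\geq2$ and $m^{-1/4}<\beta<1$. Fix $\ell$ such that $5\lambda_\ell<\beta^{2\ell}$, and let $\mathcal O_N$ be the set of tuples that have the property in {\rm (R1)}. There is $c_0>0$ such that, for all large enough $N$ and $k$, every $f:\{1,\dots,m\}^k\to\bb C$, and all $i,j\leq N$,
\[
\mu\Big\{O\in\mathcal O_N:\ \big|\E_w\,f(w)(O_w)_{ij}\big|>\beta^k\|f\|_{L^2}\Big\}\leq2\beta^{-2k}e^{-c_0N^2}.
\]
\end{lemma}

\begin{proof}
Such an $\ell$ exists because $\beta^2>m^{-1/2}$. Write $\lambda=\lambda_\ell$. Call $O$ and $O'$ {\it close} if $\|\mathcal M^\ell_{O,O'}\|>5\lambda$. This relation is symmetric. It is also reflexive, since $\mathcal M_{O,O}(I)=I$. We first show that
\begin{equation}\label{eq:sep}
\mu\{O'\in\mathcal O_N:\ O'\text{ is close to }O\}\leq e^{-c_0N^2}\qquad\text{for every }O\in\mathcal O_N.
\end{equation}
Let $O'\in\mathcal O_N$ and $\|X\|_2=1$. Split the singular value decomposition as $X=X_1+X_2$, where $X_1$ collects the singular values above $1/(\lambda\sqrt N)$. Then $\|X_1\|_1\leq\lambda\sqrt N$ and $\|X_2\|\leq1/(\lambda\sqrt N)$.

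To estimate the first part, write $X_1=BB'^\top$, where $BB^\top$ and $B'B'^\top$ both have the singular values of $X_1$. By the Cauchy--Schwarz inequality,
\begin{align*}
\|\mathcal M^\ell_{O,O'}(X_1)\|_2^2&=\E_{w,w'}\tr\Big[\big(B^\top O_w^\top O_{w'}B\big)\big(B'^\top O_{w'}'^\top O'_wB'\big)\Big]\\
&\leq\|\mathcal M^\ell_{O,O}(BB^\top)\|_2\,\|\mathcal M^\ell_{O',O'}(B'B'^\top)\|_2 .
\end{align*}
Here we used the identity $\E_{w,w'}\|B^\top O_w^\top O_{w'}B\|_2^2=\|\mathcal M^\ell_{O,O}(BB^\top)\|_2^2$. The scalar part of $BB^\top$ has Hilbert--Schmidt norm $\|X_1\|_1/\sqrt N\leq\lambda$, and its traceless part has norm at most one. The same holds for $B'B'^\top$. Each factor is thus at most $2\lambda$, and $\|\mathcal M^\ell_{O,O'}(X_1)\|_2\leq2\lambda$.

For the second part, define on ${\rm O}(N)^m$ the function
\[
F(O')=\sup\big\{\|\mathcal M^\ell_{O,O'}(Y)\|_2:\ \|Y\|_2\leq1,\ \|Y\|\leq1/(\lambda\sqrt N)\big\}.
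\]
The map $O'\mapsto O'_w$ is $\ell$-Lipschitz, so $F$ is Lipschitz with constant $\ell/(\lambda\sqrt N)$. Moreover, $F\leq\|\mathcal M^\ell_{O,O'}\|\leq1$. By (R2), for large $N$ and uniformly in $O$, the mean of $F$ on each of the $2^m$ components is at most $2\lambda$. By (R3),
\[
\mu\{F>3\lambda\}\leq\exp\big(-\lambda^4N(N-2)/(24\ell^2)\big).
\]
If $O'\in\mathcal O_N$ and $F(O')\leq3\lambda$, then $\|\mathcal M^\ell_{O,O'}\|\leq5\lambda$. This proves \eqref{eq:sep}.

If $O$ and $O'$ are not close then, for large $k$,
\[
\big|\E_w(O_w)_{ij}(O'_w)_{ij}\big|=\big|e_i^\top\mathcal M^k_{O,O'}(e_je_j^\top)e_i\big|\leq(5\lambda)^{\lfloor k/\ell\rfloor}\leq\beta^{2k}/2 .
\]
We may assume that $\|f\|_{L^2}=1$. Let $O^{(1)},\dots,O^{(n)}$ belong to the set in the statement, with no two of them close. For suitable phases $\omega_s$,
\[
n\beta^k\leq\Big|\E_w\,f(w)\sum_s\omega_s(O^{(s)}_w)_{ij}\Big|\leq\big(n+n^2\beta^{2k}/2\big)^{1/2}.
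\]
Hence $n\leq2\beta^{-2k}$. Take a maximal such family. Every element of the set is close to one of its members, and \eqref{eq:sep} finishes the proof.
\end{proof}

In the next statement, an {\it entry} of a linear map on $\bb M_d^{\otimes g}$ is one of its $d^{4g}$ coefficients in the basis of matrix units.

\begin{lemma}\label{lem:unravel}
Let $d,m,k,g,S$ be positive integers. There are a probability space $(\Omega,\bb Q)$ and linear maps $\widehat T^{\,y}_w$ on $\bb M_d^{\otimes g}$, indexed by $w\in\{1,\dots,m\}^k$ and measurable in $y\in\Omega$, with the following property. For any channels $T_1,\dots,T_m$ on $\bb M_d$ there is a probability measure $\bb P_T$ on $\Omega$ such that:
\begin{enumerate}[(i)]
\item the mean of $\widehat T^{\,y}_w$ under $\bb P_T$ is $T_w^{\otimes g}$;
\item every entry of $\widehat T^{\,y}_w$ has second absolute moment at most $(1+1/S)^{3gk}$ under $\bb P_T$;
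\item $\bb P_T(E)^2\leq\exp(4gkmS^2d^2)\,\bb Q(E)$ for every event $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
It is enough to treat $g=1$. The general case follows by taking $g$ independent copies of the construction and the tensor product of the maps. Entries then multiply, and so do the density bounds obtained below.

A point $y\in\Omega$ is a family of matrices $L_{tas},R_{tas}\in\bb M_d$, with $t\leq k$, $a\leq m$, and $s\leq S$. Define
\[
\widehat T_{t,a}(X)=\frac1S\sum_{s=1}^SL_{tas}XR_{tas}^\dagger,\qquad\widehat T^{\,y}_w=\widehat T_{k,w_k}\circ\cdots\circ\widehat T_{1,w_1}.
\]
Under $\bb Q$, all matrix entries are independent centered circular complex Gaussians of variance $1/(Sd)$.

To define $\bb P_T$, choose Kraus operators $K_{a\alpha}$ of $T_a$ as in \eqref{eq:kraus}. Independently for each $(t,a,s)$, let
\[
K=\sum_\alpha\omega_\alpha K_{a\alpha},\qquad L_{tas}=K+\Xi,\qquad R_{tas}=K+\Xi'.
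\]
Here the $\omega_\alpha$ are uniform phases, $\Xi$ and $\Xi'$ are Gaussian matrices as under $\bb Q$, and all these variables are independent.

(i) We have $\E\,L_{tas}XR_{tas}^\dagger=T_a(X)$. Different times are independent, so the means of the factors compose.

(ii) Let $\omega_i$ be independent circularly symmetric variables with $\E|\omega_i|^2=1$ and $\E|\omega_i|^4\leq2$, and let $v_i$ be vectors in a Hilbert space. Expanding the fourth power gives
\[
\E\Big|\sum_i\omega_iv_i\Big|^4=\sum_{i\neq j}\big(|v_i|^2|v_j|^2+|\langle v_i,v_j\rangle|^2\big)+\sum_i\E|\omega_i|^4\,|v_i|^4\leq2\Big(\sum_i|v_i|^2\Big)^2 .
\]
Apply this to $L_{tas}\rho^{1/2}$, for a fixed state $\rho$. The variable $\tr(L_{tas}\rho L_{tas}^\dagger)$ has mean $1+1/S$ and variance at most $(1+1/S)^2$. Its average over $s$ therefore has second moment at most $(1+1/S)^3$. For a unit vector $\psi$, put
\[
Z_L(\psi)=S^{-k}\sum_{s_1,\dots,s_k}\big|L_{kw_ks_k}\cdots L_{1w_1s_1}\psi\big|^2 .
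\]
This is the trace of the image of $\psi\psi^\dagger$ under $k$ independent completely positive maps. Conditioning on the past at each step gives $\E Z_L(\psi)^2\leq(1+1/S)^{3k}$. The same bound holds for the analogous quantity $Z_R$. By the Cauchy--Schwarz inequality in the sum over $s_1,\dots,s_k$, each matrix element of $\widehat T^{\,y}_w(e_ie_j^\dagger)$ has squared modulus at most $Z_L(e_i)Z_R(e_j)$. A second application of that inequality, now to the expectation, proves (ii).

(iii) By \eqref{eq:kraus}, $\|K\|_2^2=d$ for all values of the phases. Given the phases, $\bb P_T$ is thus the translate of $\bb Q$ by a vector of squared length $2kmSd$. If a complex Gaussian measure of variance $v$ per coordinate is translated by $x$, the density of the translate has second moment $\exp(2|x|^2/v)$ under the original measure. In our case this equals $\exp(4kmS^2d^2)$. The Cauchy--Schwarz inequality gives (iii) for fixed phases, and averaging over the phases preserves it.
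\end{proof}

The two lemmas imply that small reservoirs lose track of a random switched system at a rate that depends only on the number of input values.

\begin{proposition}\label{prop:decay}
Let $m\geq2$, $g\geq1$, and $m^{-1/4}<\kappa<1$. There are constants $c,C>0$, depending only on $m,g,\kappa$, such that the following holds for a Haar distributed $O\in{\rm O}(N)^m$ with probability tending to one. For every $d\leq cN/\sqrt{\log N}$, all channels $T_1,\dots,T_m$ on $\bb M_d$, and all word lengths $k$,
\begin{equation}\label{eq:decay}
\big\|\E_w\,O_w\otimes T_w^{\otimes g}\big\|\leq N^C\kappa^k .
\end{equation}
Moreover, for all unit vectors $u,v\in\bb R^N$ and all $k\geq C\log N$,
\begin{equation}\label{eq:mix}
\E_w\,(u^\top O_wv)^2\geq\frac1{2N}.
\end{equation}
\end{proposition}

\begin{proof}
Choose $\beta\in(m^{-1/4},\kappa)$, and let $\ell$, $\mathcal O_N$, and $c_0$ be as in Lemma \ref{lem:list}. Choose $S$ such that $\Gamma=(1+1/S)^{3g/2}$ satisfies $\beta\Gamma<\kappa$. Let $k_1=\lceil C_1\log N\rceil$, with $C_1$ so large that
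\begin{equation}\label{eq:k1}
2N^{2g+1}(\beta\Gamma)^{k_1}\leq\kappa^{k_1}.
\end{equation}
Put $\mathcal L=m^{-1}\sum_aO_a\otimes T_a^{\otimes g}$, so that the operator in \eqref{eq:decay} is $\mathcal L^k$. For $d\leq N$, let $\mathcal B_d$ be the set of $O\in\mathcal O_N$ such that, for some channels on $\bb M_d$, an entry of $\mathcal L^{k_1}$ has modulus at least $2(\beta\Gamma)^{k_1}$. This set is closed because the set of channels is compact. We estimate its measure.

Apply Lemma \ref{lem:unravel} with $k=k_1$. For each entry $e$, let $f_{y,e}(w)$ be that entry of $\widehat T^{\,y}_w$. Let $\mathcal W$ be the set of pairs $(O,y)\in\mathcal O_N\times\Omega$ such that
\begin{equation}\label{eq:witness}
\big|\E_w\,f_{y,e}(w)(O_w)_{ij}\big|>\beta^{k_1}\|f_{y,e}\|_{L^2}
\end{equation}
for some $e,i,j$. Note that $\mathcal W$ does not refer to any channel. Lemma \ref{lem:list}, applied for each fixed $y$, gives
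\begin{equation}\label{eq:Wup}
(\mu\times\bb Q)(\mathcal W)\leq2N^{4g+2}\beta^{-2k_1}e^{-c_0N^2}.
\end{equation}

Now fix $O\in\mathcal B_d$, with corresponding channels $T$ and indices $e,i,j$. Let $\chi(y)$ be the left side of \eqref{eq:witness}, and let $E$ be the set of $y$ for which \eqref{eq:witness} holds. We always have $\chi(y)\leq\|f_{y,e}\|_{L^2}$. By parts (i) and (ii) of Lemma \ref{lem:unravel},
\[
2(\beta\Gamma)^{k_1}\leq\int\chi\,{\rm d}\bb P_T\leq\beta^{k_1}\Gamma^{k_1}+\Gamma^{k_1}\,\bb P_T(E)^{1/2}.
\]
Thus $\bb P_T(E)\geq\beta^{2k_1}$, and part (iii) gives $\bb Q(E)\geq\beta^{4k_1}\exp(-4gk_1mS^2d^2)$. Since $\{O\}\times E\subset\mathcal W$, Fubini's theorem and \eqref{eq:Wup} imply
\[
\mu(\mathcal B_d)\leq2N^{4g+2}\beta^{-6k_1}\exp\big(4gk_1mS^2d^2-c_0N^2\big).
\]
If $c$ is small and $d\leq cN/\sqrt{\log N}$, the right side is at most $N^Ce^{-c_0N^2/2}$. Hence, by (R1), with probability tending to one $O$ belongs to $\mathcal O_N$ and to none of these sets $\mathcal B_d$.

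Fix such an $O$ and any channels. The matrix $\mathcal L$ has size at most $N^{2g+1}$, so $\|\mathcal L^{k_1}\|\leq\kappa^{k_1}$ by \eqref{eq:k1}. All entries of all powers of $\mathcal L$ have modulus at most one, so $\|\mathcal L^j\|\leq N^{2g+1}$ for every $j$. Dividing $k$ by $k_1$ with remainder gives $\|\mathcal L^k\|\leq N^{2g+1}\kappa^{k-k_1}$, which is \eqref{eq:decay}.

Finally, the left side of \eqref{eq:mix} equals $u^\top\mathcal M^k_{O,O}(vv^\top)u$. Writing $vv^\top$ as $I/N$ plus a traceless matrix shows that it is at least $1/N-\lambda_\ell^{\lfloor k/\ell\rfloor}$.
\end{proof}

\begin{theorem}\label{th:generic}
Let $m\geq2$, $g\geq1$, and $m^{-1/4}<r<1$. There is $c=c(m,g,r)>0$ such that independent Haar matrices $O_1,\dots,O_m\in{\rm O}(N)$ have the following property with probability tending to one as $N\to\infty$. Let $\Sigma=(p,q,u)$ be any SAS with nonconstant output such that $p(\zeta_a)=rO_a$ for some inputs $\zeta_1,\dots,\zeta_m$. Then
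\[
d_g(\Sigma)\geq\frac{cN}{\sqrt{\log N}} .
\]
If, in addition, $\Sigma$ is $r$-contractive, then $d_g(\Sigma)\leq N+1$.
\end{theorem}

\begin{proof}
The upper bound is the case $b=1$ of the construction in Theorem \ref{th:worst}, which works for any $D$. For the lower bound, choose $\kappa\in(m^{-1/4},r)$ and let $O$ be as in Proposition \ref{prop:decay}. Suppose that $\Sigma$ is realized in dimension $d\leq cN/\sqrt{\log N}$ with the readout $\tr(A\rho^{\otimes g})$, and write $T_a=T_{\zeta_a}$.

The output is not constant, so $u\neq0$ and there are histories with $v=x(\z)-x(\z')\neq0$. Put $X=\rho(\z)^{\otimes g}-\rho(\z')^{\otimes g}$. By \eqref{eq:concat} and \eqref{eq:diff},
\[
r^k\,u^\top O_wv=\tr\big(A\,T_w^{\otimes g}(X)\big)
\]
for every word $w$ of length $k$. Multiply by $u^\top O_wv/(|u||v|)$ and average over $w$. For all large $k$, \eqref{eq:mix} and \eqref{eq:decay} give
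\[
\frac{r^k|u||v|}{2N}\leq\|A\|_2\|X\|_2\,N^C\kappa^k .
\]
This is impossible as $k\to\infty$, because $\kappa<r$.
\end{proof}

\begin{remark}\normalfont
For these $r$-contractive systems, the number of qubits that is needed is $\log_2N-O(\log\log N)$. Counting coordinates only gives $(\log_2N)/(2g)$. In particular, polynomial readouts of a fixed degree do not improve the leading term.
\end{remark}

\begin{remark}\normalfont
The bound is unchanged if the readout is a polynomial of degree $g$ in the last $j$ states, with coefficients that depend on the last $j$ inputs. This includes temporal multiplexing \cite{fujii}. To see it, append $j$ copies of $\zeta_1$ after $w$. The output becomes a fixed readout of degree $g$ applied to $\rho(\z w)$, and $u$ is replaced by the nonzero vector $(rO_1^\top)^ju$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The lower bounds do not contradict the fact that some reservoirs have $d^2-1$ linearly independent features. They show that, at long memory, the SAS obtained in this way are exceptional. Two features of Theorem \ref{th:generic} are needed for this: the state matrix must depend on the input, and the memory must not be too short. Without either of them, substantial compression is possible.

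\begin{proposition}\label{prop:compress}
Let $\Sigma=(p,q,u)$ be a SAS with $N\geq2$ variables.
\begin{enumerate}[(i)]
\item If $p$ is constant, with spectral radius at most $r<1$, then $d_1(\Sigma)\leq C\sqrt N/(1-r)$ for a universal constant $C$.
\item Suppose that $p(z)=\sum_{a=1}^m\varphi_a(z)P_a$, where $m\geq2$, the $\varphi_a$ are continuous, $\sum_a\varphi_a^2\leq1$, and $\|P_a\|\leq r<m^{-1/2}$. Then
\[
d_1(\Sigma)\leq C(m,r)\,N^{(1+\theta)/2}\log N,\qquad\theta=\frac{\log m}{\log(1/r^2)}<1 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For every $\varepsilon>0$ we can write $p=V(\Lambda+\varepsilon E)V^{-1}$ over $\bb C$, with $\Lambda$ diagonal and $\|E\|\leq1$, by rescaling a Jordan basis. Let $b=\lceil(1-r)\sqrt N\rceil$ and $\delta=(1-r)/(2\sqrt b)$. Partition the unit disc into at most $C/\delta^2$ cells of diameter at most $\delta$.

Arrange the eigenvalues in an array $(\lambda_{ij})$ with $b$ columns, so that each row lies in one cell. Fill incomplete rows by repeating an entry. This can be done with at most $\min\{N,N/b+C/\delta^2\}$ rows. That number is at most $C\sqrt N/(1-r)$, as one sees from the first term when $(1-r)\sqrt N\leq1$ and from the second otherwise.

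Let $\pi_0$ read the $N$ positions assigned to the eigenvalues, and put
\[
\Phi(X)=(\lambda_{ij}X_{ij})_{i,j}+\varepsilon\,\pi_0^*E\pi_0(X),\qquad\pi=V\pi_0 .
\]
Then $\pi\Phi=p\pi$. Multiplication of row $i$ by $\lambda_{i1}$ has cost at most $r$. The remainder of the first term is $\sum_j\operatorname{diag}\big((\lambda_{ij}-\lambda_{i1})_i\big)Xe_je_j^\dagger$, which has cost at most $\delta\sqrt b=(1-r)/2$. The last term has cost at most $\varepsilon b$ by \eqref{eq:cost}. For small $\varepsilon$ the total is below one, and Proposition \ref{prop:block} applies.

(ii) The idea is to record the inputs and to apply the accumulated product only once every $k$ steps. We may assume that $N$ is large. Put
\[
k=\Big\lceil\frac{\log N}{\log(1/r^2)}\Big\rceil,\qquad s=1-\frac1k,\qquad b=\Big\lfloor\frac{(mr^2)^{-k/2}}{3k}\Big\rfloor\geq1 .
\]
Consider matrices $X$ with $\lceil N/b\rceil$ rows, formed by placing side by side one block $X_w$ with $b$ columns for each word $w$ in $\{1,\dots,m\}$ of length less than $k$. Let $\pi_0$ read $N$ entries of a block, and put $\pi(X)=\sum_ws^{-|w|}P_w\pi_0(X_w)$. Define $\Phi_z$ by
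\[
\Phi_z(X)_{wa}=s\,\varphi_a(z)X_w\quad(|w|<k-1),\qquad\Phi_z(X)_\emptyset=s^{1-k}\sum_{|w|=k-1}\pi_0^*\,p(z)P_w\,\pi_0(X_w).
\]
Then $\pi$ is onto and $\pi\Phi_z=p(z)\pi$.

The first part of $\Phi_z$ is right multiplication by a matrix of norm at most $s$, so its cost is at most $s$. For the second part, we have $\|p(z)\|\leq\sqrt m\,r$ and $s^{1-k}\leq e$. By \eqref{eq:cost}, its cost is at most $e\,b\,(mr^2)^{k/2}<1/k$. Proposition \ref{prop:block} gives $d_1(\Sigma)\leq\lceil N/b\rceil+bm^k$. The claim follows because $r^{-2k}$ and $m^k$ are of order $N$ and $N^\theta$, respectively.
\end{proof}

For random systems, the exponent of $N$ in the minimal dimension is therefore one when $r>m^{-1/4}$. It is strictly smaller when $r<m^{-1/2}$, and it tends to $1/2$ as $r\to0$. Part (i) also bears on the question in \cite{WPG}. If the same channel is started with the initial vector in its off-diagonal block, it produces any sequence $u^\top p^tv$ with poles in the disc of radius $r$. For a fixed $r<1$, the lower bound $\sqrt N$ of that paper is hence attained up to a constant.

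\subsection{An example with a finite number of measurements}

Let $D=[0,1]$, let $u$ be a unit vector, and consider the SAS
\begin{equation}\label{eq:example}
x_t=r\big((1-z_t)O_1+z_tO_2\big)x_{t-1}+z_te_1,\qquad y_t=u^\top x_t .
\end{equation}
It has a simple realization on $\bb C^N\oplus\bb C$. Put $U_a=O_a\oplus1$, $\phi=0\oplus1$, and $\psi=(e_1\oplus1)/\sqrt2$, and let
\[
T_z(\rho)=r\big((1-z)U_1\rho U_1^\dagger+zU_2\rho U_2^\dagger\big)+(1-r)\tr(\rho)\big((1-z)\phi\phi^\dagger+z\psi\psi^\dagger\big).
\]
The upper right block of $\rho_t$ is $(1-r)x_t/2$. Thus $y_t$ is the expectation of an observable of norm $1/(1-r)$. A root mean square error $\varepsilon$ is reached with $\lceil(1-r)^{-2}\varepsilon^{-2}\rceil$ measurements, whatever the value of $N$.

Smaller reservoirs behave very differently. An {\it estimator with $M$ shots} is the average $\hat y$ of the real outcomes of a fixed measurement (a POVM with finitely many outcomes), performed independently on $M$ copies of $\rho(\z)$. The outcome values are arbitrary, and they play the role of trained weights.

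\begin{corollary}\label{cor:shots}
Let $\tau=1/\log(1/r)$ and $2<\gamma<(\tau\log2)/4$. There are $c,C>0$, depending only on $r$ and $\gamma$, such that the following holds with probability tending to one for independent Haar matrices $O_1,O_2$. Drive \eqref{eq:example} with independent uniform bits, and let $0<\varepsilon\leq N^{-C}$. If a QRC system of dimension $d\leq cN/\sqrt{\log N}$ has an estimator with $M$ shots such that $\E(\hat y-y)^2\leq\varepsilon^2$, then
\[
M\geq\varepsilon^{-\gamma}.
\]
\end{corollary}

\begin{proof}
Choose $\gamma'\in(\gamma,(\tau\log2)/4)$. Apply Proposition \ref{prop:decay} with $m=2$, $g=1$, and $\kappa=r^{\gamma'}>2^{-1/4}$. Let $\z$ be a random history, and put $s(\z)=2z_0-1$, $\bar x=\E\,x(\z)$, and $v=\E[s(\z)x(\z)]$. Conditioning on $z_0$ gives
\[
\bar x=\tfrac r2(O_1+O_2)\bar x+\tfrac12e_1,\qquad v=(I-rO_1)\bar x .
\]
Hence $|\bar x|\geq1/4$ and $|v|\geq(1-r)/4$.

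Let $k$ be the largest integer with $(1-r)r^k\geq16N\varepsilon$. If the constant $C$ in the statement is large, then \eqref{eq:mix} applies to this $k$. Append an independent uniform word $w$ of length $k$ to $\z$, and evaluate $y$ and $\hat y$ on $\z w$. The test function $\varphi=s(\z)\,u^\top O_wv/|v|$ is bounded by one. The output $y$ is $r^ku^\top O_wx(\z)$ plus a function of $w$, and $\E s=0$. Therefore
\[
\E[\varphi y]\geq\frac{r^k|v|}{2N}\geq2\varepsilon,\qquad\text{and so}\qquad\E[\varphi\hat y]\geq\varepsilon .
\]

Put $X=\E[\varphi\,\rho(\z w)]$ and $\bar\rho=\E\,\rho(\z w)$. Then $-\bar\rho\leq X\leq\bar\rho$. By \eqref{eq:concat}, \eqref{eq:decay}, and $\|X\|_1\leq\sqrt d\,\|X\|_2$, we also have $\|X\|_1\leq N^{C'}\kappa^k\leq N^{C''}\varepsilon^{\gamma'}$, where $C'$ and $C''$ depend only on $r$ and $\gamma'$.

Let $F_o$ be the effects of the measurement and $a_o$ its outcome values. The Cauchy--Schwarz inequality gives
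\[
\varepsilon^2\leq\Big(\sum_oa_o\tr(F_oX)\Big)^2\leq\Big(\sum_oa_o^2\tr(F_o\bar\rho)\Big)\|X\|_1 .
\]
The first factor on the right is the second moment of a single shot. Given the inputs, the variance of a shot is $M$ times that of $\hat y$, and its mean is that of $\hat y$. Since $|y|\leq1/(1-r)$, this factor is at most $M\varepsilon^2+(\varepsilon+1/(1-r))^2$. Consequently
\[
M\geq N^{-C''}\varepsilon^{-\gamma'}-4(1-r)^{-2}\varepsilon^{-2}.
\]
As $\gamma'>\gamma>2$, the right side is at least $\varepsilon^{-\gamma}$ when $\varepsilon\leq N^{-C}$ with $C$ large.
\end{proof}

For $r=0.99$, for instance, $N+1$ levels give the usual cost of order $\varepsilon^{-2}$. With $cN/\sqrt{\log N}$ levels, the cost in this accuracy regime is at least $\varepsilon^{-17}$.

\section{Conclusions}\label{sec:conclusions}

We have established a quantitative converse to the state-affine representation of quantum reservoirs. Every stable SAS has a finite-dimensional quantum realization, and the dimension needed for $N$ variables at contraction rate $r$ is of order $\sqrt N+rN$ in the worst case. At long memory, an almost linear dimension is also necessary for randomly drawn systems with only two input values. Polynomial readouts of a fixed degree, temporal multiplexing, and large weights do not remove this obstruction. It does not depend on any noise model or architecture, and comes only from complete positivity and trace preservation. The quadratic size of the operator space can nevertheless be fully used by linear reservoirs, and partly by switched systems with short memory.

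Some questions remain open. We do not know whether the factor $\sqrt{\log N}$ in Theorem \ref{th:generic} can be removed. The range $m^{-1/2}\leq r\leq m^{-1/4}$ is covered neither by that theorem nor by Proposition \ref{prop:compress}; we expect the transition to occur at $mr^2=1$, but we have not proved it. Finally, Corollary \ref{cor:shots} concerns errors that are polynomially small in $N$, and it would be useful to know the trade-off between dimension and measurements at constant accuracy.

\end{document}
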